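\documentclass[a4paper]{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title[Worst-case complexity of the normalized lasso]{Worst-Case Complexity of the Normalized Lasso, Triples of Orthants and Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that normalization of the data lowers the worst-case complexity of the lasso by a constant factor, and by no more than a constant factor. For normalized data with $p$ predictors, let $M(p)$ be the largest number of open orthants met by a lasso solution, and let $N(p)$ be the largest number of its segments. Dragovi\'c and Gaji\'c found upper bounds of size $(\frac12-o(1))2^p$ and $(\frac12-o(1))3^p$, which are asymptotic to the sharp bounds for general data. We show that
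$$
2^{p-2}\le M(p)<\tfrac5{16}\,2^p,\qquad \tfrac12(3^{p-1}+3)\le N(p)<\tfrac5{16}\,3^p\qquad(p\ge3).
$$
We derive the upper bounds from a geometric fact: any three open orthants met by one solution have a common sign in some coordinate. The lower bounds come from a recursive construction. They are the exact maxima among the solutions in which the first selected predictor is never dropped. We also prove that $M(4)=4$, and answer two questions of Dragovi\'c and Gaji\'c in the negative.
\end{abstract}

\maketitle

\section{Introduction}

We investigate how long the solution path of the lasso can be when the predictors are normalized. Our method is to find geometric restrictions on triples and quadruples of segments of one solution, and then to count the binary words which obey them. For statistics, the conclusion is that normalization removes a fixed proportion of the worst-case number of segments, while the order of growth $3^p$ remains. On the mathematical side, the paper connects the lasso with the theory of multiply intersecting families.

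The lasso of Tibshirani \cite{Tib} minimizes the least square objective function under an $\ell_1$ constraint. As the constraint varies, the minimizer traces a polygonal chain in $\mathbb R^p$. The number of its segments is the number of steps of an exact path-following algorithm. Mairal and Yu \cite{MY} proved that for general data the largest number of segments is $(3^p+1)/2$, and their example meets $2^{p-1}$ open orthants, which is also the maximum. The predictors in that example have very different variances.

Dragovi\'c and Gaji\'c \cite{DG} discovered that these values are not attained by normalized data, that is, when all predictors have variance one. Denote by $M(p)$ and $N(p)$ the maximal numbers of open orthants and of segments for such data. According to \cite{DG}, the sign vectors of two open orthants met by one solution match at two spots at least. Hence $M(p)\le h_{p,2}$, where
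$$
h_{2\ell,2}=2^{2\ell-1}-\frac12\binom{2\ell}{\ell},\qquad h_{2\ell+1,2}=2^{2\ell}-\binom{2\ell}{\ell}
$$
are the largest sizes of binary codes with this property. (For codes of a given diameter see also Kleitman \cite{Kl}, and \cite{HKP} for a spectral treatment.) The bound of \cite{DG} for the total complexity is
\begin{equation}\label{eq:Nhat}
\hat N(p)=3+2\sum_{k\ge3,\ k\ \mathrm{odd}}\binom pk h_{k,2}.
\end{equation}
These are the best bounds known to us. Since $h_{p,2}/2^p\to1/2$ and $\hat N(p)/3^p\to1/2$, they leave open whether normalization has any effect on the leading term. In the other direction, the lasso examples in \cite{DG} have $p\le3$.

We prove in Theorems \ref{thm:M} and \ref{thm:N} that
\begin{align}
2^{p-2}&\le M(p)<\frac5{16}\,2^p &&(p\ge2),\label{eq:mainM}\\
\frac{3^{p-1}+3}2&\le N(p)<\frac5{16}\,3^p &&(p\ge3).\label{eq:mainN}
\end{align}
Thus both leading constants drop from $1/2$ to $5/16$, and $M(p)$ and $N(p)$ are determined within the factors $5/4$ and $15/8$. We have $M(p)<h_{p,2}$ for all $p\ge4$, and $N(p)<\hat N(p)$ for all $p\ge5$. So $\hat N(p)$ is never sharp in the range considered in question (Q3) of \cite{DG}. We also show that some normalized lasso-type codes are not generated by any normalized lasso, which answers question (Q4) of \cite{DG}.

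The lower bound in \eqref{eq:mainM} is the exact maximum among the solutions in which some coefficient does not take both signs. The lower bound in \eqref{eq:mainN} is the exact maximum among the solutions in which the first selected predictor is never dropped. Without such assumptions we do not determine $M(p)$ for $p\ge5$, or $N(p)$ for $p\ge4$.

Apart from standard facts about the lasso, we use one outside result: the theorem of Brace and Daykin \cite{BD}, in the form given by Frankl and Kupavskii \cite{FK}. In our construction each new predictor nearly triples the number of segments. That strategy comes from \cite{MY}, and is in the spirit of \cite{KM}. We implement it by iterating a sawtooth function, a device familiar from the theory of neural networks \cite{Te}.

The plan of the paper is the following. Section \ref{sec:basic} fixes the notation. Section \ref{sec:geom} contains the theorem on three orthants, together with short proofs of the two facts from \cite{DG} that we need. In Section \ref{sec:small} we treat $p\le4$ and find a configuration of four orthants that normalized data cannot produce. The upper bound for $M(p)$ is proved in Section \ref{sec:max}, and the construction is given in Section \ref{sec:constr}. Section \ref{sec:total} deals with the total complexity and ends with open questions.

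\section{The lasso and its sign vectors}\label{sec:basic}

\subsection{Basic notions}

Consider centered data of full rank with $p$ predictors. Let $K$ be the covariance matrix of the predictors and $b$ the vector of their covariances with the response. The matrix $K$ is positive definite. We put
$$
H=K^{-1},\qquad \hat\beta=Hb.
$$
The data are \emph{normalized} if $K_{jj}=1$ for all $j$. Then $|K_{ij}|<1$ for $i\ne j$. Every pair $(K,\hat\beta)$ with $K$ positive definite comes from a data set. Indeed, take centered vectors $x_j$ with covariance matrix $K$, and take as the response $\sum\hat\beta_jx_j$ plus a nonzero centered vector orthogonal to all $x_j$.

We parametrize the lasso solution by the Lagrange multiplier $\lambda>0$. Thus $\beta(\lambda)$ is the unique minimizer of
$$
\tfrac12\langle K(\beta-\hat\beta),\beta-\hat\beta\rangle+\lambda\|\beta\|_1 .
$$
It is characterized by the existence of a vector $s=s(\lambda)$ such that
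\begin{equation}\label{eq:kkt}
b-K\beta=\lambda s,\qquad s\in[-1,1]^p,\qquad s_j=\sign\beta_j\ \text{ if }\beta_j\ne0 .
\end{equation}
In particular, $\beta(\lambda)=0$ exactly when $\lambda\ge\|b\|_\infty$. The function $\beta(\lambda)$ is continuous. For each word $\delta=(\delta^1,\dots,\delta^p)\in\{-1,0,1\}^p$, the set of $\lambda$ with $\sign\beta(\lambda)=\delta$ is an interval on which $\beta(\lambda)$ is affine; see \cite[Lemmas 1 and 2]{MY}.

If this interval has positive length, it gives a \emph{segment} of the solution, with the \emph{label} $\delta$. As in \cite{DG,MY}, the origin is counted as one segment. Let $\mathcal F\subset\{-1,1\}^p$ be the set of labels without zeros. By continuity, it lists all the open orthants met by the solution. Then $M(p)$ is the maximum of $|\mathcal F|$, and $N(p)$ is the maximal number of labels, over all normalized data. If $\sign\beta(\lambda)=\delta\in\mathcal F$, then \eqref{eq:kkt} gives
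\begin{equation}\label{eq:full}
\beta(\lambda)=\hat\beta-\lambda H\delta .
\end{equation}

We say that several words \emph{match at the spot} $j$ if their $j$-th entries are all equal. Permuting the predictors, or changing their signs, preserves normalization and acts on the labels in the same way. The standard basis of $\mathbb R^p$ is denoted by $e_1,\dots,e_p$, and $\mathbf 1=e_1+\dots+e_p$.

\subsection{Induced problems}

For $S\subset\{1,\dots,p\}$, the \emph{induced lasso} on $S$ is defined by the submatrix $K_{SS}$ and the subvector $b_S$. It is normalized if the original one is. Let $\mathcal F_S\subset\{-1,1\}^S$ be its set of labels without zeros.

\begin{lem}\label{lem:induced}
Let $\varepsilon\in\{-1,1\}^S$. Each of the following conditions implies $\varepsilon\in\mathcal F_S$:
\begin{itemize}
\item[(a)] the word $\varepsilon$, extended by zeros, is a label;
\item[(b)] all extensions of $\varepsilon$ to words in $\{-1,1\}^p$ belong to $\mathcal F$.
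\end{itemize}
\end{lem}

\begin{proof}
For (a), keep only the rows of \eqref{eq:kkt} indexed by $S$.

For (b), suppose first that $S$ omits a single index $j$. The two extensions of $\varepsilon$ occur at some pairs $(\lambda_+,\beta^+)$ and $(\lambda_-,\beta^-)$ with $\beta_j^+>0>\beta_j^-$. A convex combination $(\lambda,\beta)$ of these pairs has $\beta_j=0$. It satisfies $\sign\beta_S=\varepsilon$ and $b_S-K_{SS}\beta_S=\lambda\varepsilon$, so $\varepsilon\in\mathcal F_S$. The general case follows by removing the indices outside $S$ one at a time.
\end{proof}

\section{Geometry of the orthants met by a lasso solution}\label{sec:geom}

\subsection{Three orthants}

The results of this subsection do not require normalization. The first one says that the vectors $s(\lambda)$, for all $\lambda\ge\lambda'$, lie in the open half-space with the normal $\beta(\lambda')$. It is an application of the monotonicity of the subdifferential.

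\begin{prop}\label{prop:half}
If $\lambda\ge\lambda'>0$ and $\beta(\lambda')\ne0$, then $\langle s(\lambda),\beta(\lambda')\rangle>0$.
\end{prop}

\begin{proof}
Write $\beta,s$ and $\beta',s'$ for the values at $\lambda$ and at $\lambda'$. By \eqref{eq:kkt}, $K(\beta'-\beta)=\lambda s-\lambda's'$. The scalar product with $\beta'-\beta$ gives
$$
0\le\lambda\langle s,\beta'\rangle-\lambda\|\beta\|_1-\lambda'\|\beta'\|_1+\lambda'\langle s',\beta\rangle .
$$
Since $\langle s',\beta\rangle\le\|\beta\|_1$, we obtain
$\lambda\langle s,\beta'\rangle\ge(\lambda-\lambda')\|\beta\|_1+\lambda'\|\beta'\|_1>0$.
\end{proof}

\begin{thm}\label{thm:three}
For any three words from $\mathcal F$ there is a spot at which all three match.
\end{thm}

\begin{proof}
Let the words $\delta_1,\delta_2,\delta_3$ occur at $\lambda_1\ge\lambda_2\ge\lambda_3$. They have no zeros, so $s(\lambda_i)=\delta_i$. By Proposition \ref{prop:half},
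$$
\langle\delta_1+\delta_2,\beta(\lambda_3)\rangle>0 .
$$
Hence $(\delta_1^j+\delta_2^j)\beta_j(\lambda_3)>0$ for some $j$. This means that $\delta_1^j=\delta_2^j=\delta_3^j$.
\end{proof}

\subsection{The effect of normalization}

The next two propositions are due to Dragovi\'c and Gaji\'c \cite[Section 5]{DG}. We give different proofs, which need no assumption of general position.

\begin{prop}\label{prop:two}
For normalized data with $p\ge2$, any two words from $\mathcal F$ match at two spots at least.
\end{prop}

\begin{proof}
Let $\delta,\delta'\in\mathcal F$ occur at $\lambda,\lambda'$, with the solutions $\beta,\beta'$. By Theorem \ref{thm:three} they match at some spot $j$, and we may assume that $\delta^j=1$. Suppose that they are opposite at all the other spots. Put
$$
v=\lambda(\delta-Ke_j)-\lambda'(\delta'-Ke_j).
$$
Since $K_{jj}=1$, we have $v_j=0$. For $i\ne j$ we have $|K_{ij}|<1$, so $v_i$ has the sign $\delta^i$. The difference $\beta_i-\beta_i'$ has the same sign. Therefore $\langle v,\beta-\beta'\rangle>0$. But \eqref{eq:full} gives $\beta-\beta'=-Hv-(\lambda-\lambda')e_j$, so $\langle v,\beta-\beta'\rangle=-\langle Hv,v\rangle\le0$. This is a contradiction.
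\end{proof}

\begin{cor}\label{cor:common}
For normalized data with $p\ge2$, a subset of $\mathcal F$ whose words all match at one spot has at most $2^{p-2}$ elements.
\end{cor}

\begin{proof}
After that spot is deleted, we get distinct words of length $p-1$. No two of them are opposite, by Proposition \ref{prop:two}.
\end{proof}

\begin{prop}\label{prop:axis}
For normalized data, at most one label has exactly one nonzero entry.
\end{prop}

\begin{proof}
Let $\beta(\lambda)=\beta_je_j\ne0$. By \eqref{eq:kkt}, $b_j=(\lambda+|\beta_j|)\sign\beta_j$, while $|b_i|\le\lambda+|K_{ij}||\beta_j|<|b_j|$ for $i\ne j$. So both $j$ and $\sign\beta_j$ are determined by $b$.
\end{proof}

\section{Small dimensions}\label{sec:small}

Proposition \ref{prop:two} gives $M(2)\le1$. It also gives $M(3)\le2$, because no three vertices of a cube are pairwise adjacent. Both values are known from \cite{DG}.

A new restriction appears for $p=4$. The five words with at most one entry $-1$ satisfy the conclusions of Theorem \ref{thm:three} and Proposition \ref{prop:two}. Nevertheless, they cannot occur together.

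\begin{thm}\label{thm:star}
For normalized data with $p=4$, the set $\mathcal F$ does not contain all four of the words
$$
(-1,1,1,1),\quad(1,-1,1,1),\quad(1,1,-1,1),\quad(1,1,1,-1).
$$
\end{thm}

\begin{proof}
Suppose that each $\delta_j=\mathbf 1-2e_j$ occurs at some $\lambda_j$, and put $\beta^{(j)}=\beta(\lambda_j)$. By \eqref{eq:full},
$$
\langle\hat\beta,\delta_j\rangle=\|\beta^{(j)}\|_1+\lambda_j\langle H\delta_j,\delta_j\rangle>0 .
$$
If $\{i,j,k,l\}=\{1,2,3,4\}$, then $\delta_k+\delta_l=2(e_i+e_j)$. Hence $\hat\beta_i+\hat\beta_j>0$ for all $i\ne j$, and at least three coordinates of $\hat\beta$ are positive. We may assume that $\hat\beta_1,\hat\beta_2,\hat\beta_3>0$. From now on $i,j\in\{1,2,3\}$.

Equip the space $V=\{v\in\mathbb R^4: v_4=0\}$ with the scalar product $(v,v')=\langle Hv,v'\rangle$. Put
$$
\gamma=\mathbf 1-Ke_4,\qquad u_j=\delta_j-Ke_4=\gamma-2e_j .
$$
By normalization, these vectors belong to $V$, and $0<\gamma_i<2$. Since $H\delta_j=Hu_j+e_4$, formula \eqref{eq:full} gives
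\begin{equation}\label{eq:V}
\langle\beta^{(j)},v\rangle=\langle\hat\beta,v\rangle-\lambda_j(u_j,v)\qquad\text{for all }v\in V .
\end{equation}
Let $L=\langle\hat\beta,\gamma\rangle>0$ and $L_j=\langle\hat\beta,u_j\rangle=L-2\hat\beta_j$. The first three coordinates of $u_j$ have the same signs as those of $\beta^{(j)}$. So \eqref{eq:V} with $v=u_j$ shows that $L_j>0$. Define
$$
m_j=\frac{e_j}{\hat\beta_j}-\frac\gamma L\in V,\qquad a_j=\frac{2\hat\beta_j}{L_j}>0 .
$$
Direct substitution gives
\begin{equation}\label{eq:m}
\frac{u_j}{L_j}=\frac\gamma L-a_jm_j,\qquad \sum_{j=1}^3\gamma_j\hat\beta_j\,m_j=0 .
\end{equation}

For $i\ne j$, apply \eqref{eq:V} to $v=m_j-m_i=e_j/\hat\beta_j-e_i/\hat\beta_i$. The left-hand side is negative, since $\beta^{(j)}_j<0<\beta^{(j)}_i$. Also $\langle\hat\beta,v\rangle=0$. Thus $(u_j,v)>0$, that is,
$$
\Big(\frac\gamma L-a_jm_j,\ m_j-m_i\Big)>0 .
$$
Adding to this the same inequality with $i$ and $j$ exchanged, we get
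$$
(a_i+a_j)(m_i,m_j)>a_i(m_i,m_i)+a_j(m_j,m_j)\ge0 .
$$
So $m_1,m_2,m_3$ have positive pairwise scalar products. A combination of them with positive coefficients then has positive length, contrary to \eqref{eq:m}.
\end{proof}

In \cite[Section 7]{DG}, normalized lasso-type codes are defined by four combinatorial axioms, and question (Q4) asks if each of them comes from a lasso.

\begin{cor}
There is a normalized lasso-type code which is not generated by any lasso with normalized data.
\end{cor}

\begin{proof}
The code with $p=4$ and $19$ labels exhibited in \cite[Section 7]{DG} contains the four words from Theorem \ref{thm:star}.
\end{proof}

\section{Binary codes and the complexity in the maximal dimension}\label{sec:max}

For $p\ge4$, let $\mathcal B_p\subset\{-1,1\}^p$ consist of the words with at most one entry $-1$ at the first four spots. It has $5\cdot2^{p-4}$ elements. The following result is the case $r=3$, $t=1$ of Theorems 1 and 3 in \cite{FK}, which extend the theorem of \cite{BD} from intersecting to agreeing families.

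\begin{thm}[Brace--Daykin, Frankl--Kupavskii]\label{thm:BD}
Let $p\ge4$ and $\mathcal A\subset\{-1,1\}^p$. Suppose that any three words from $\mathcal A$ match at some spot, and that there is no spot at which all words from $\mathcal A$ match. Then $|\mathcal A|\le5\cdot2^{p-4}$. In the case of equality, $\mathcal A$ is obtained from $\mathcal B_p$ by permuting the spots and changing the signs at some of them.
\end{thm}

Put
\begin{equation}\label{eq:mu}
\mu_2=1,\qquad\mu_3=2,\qquad\mu_p=5\cdot2^{p-4}-1\quad(p\ge4).
\end{equation}
Then $\mu_p<\frac5{16}2^p$ for all $p\ge2$. We have $\mu_p=h_{p,2}$ for $p=2,3$. For $p\ge4$ we have $\mu_p<|\mathcal B_p|\le h_{p,2}$, since any two words from $\mathcal B_p$ match at two spots.

\begin{thm}\label{thm:upper}
For all $p\ge2$, $M(p)\le\mu_p$.
\end{thm}

\begin{proof}
The cases $p=2,3$ were settled in Section \ref{sec:small}. Let $p\ge4$. If all words from $\mathcal F$ match at one spot, then $|\mathcal F|\le2^{p-2}\le\mu_p$ by Corollary \ref{cor:common}. Otherwise, Theorems \ref{thm:three} and \ref{thm:BD} give $|\mathcal F|\le5\cdot2^{p-4}$.

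If equality holds, we may assume that $\mathcal F=\mathcal B_p$. By Lemma \ref{lem:induced}(b), all words from $\mathcal B_4$ are then labels of the induced lasso on the first four predictors. This contradicts Theorem \ref{thm:star}.
\end{proof}

\section{Normalized data with many segments}\label{sec:constr}

We first construct an auxiliary problem of dimension $n=p-1$ with a triangular matrix. Then we make the matrix symmetric. Finally, we add one predictor, which makes the problem a normalized lasso.

\subsection{An auxiliary problem on a box}

\begin{dfn}\label{def:real}
Let $A$ be an $n\times n$ matrix, $g\in\mathbb R^n$, and $Q=\prod_k[l_k,r_k]$ a box. The triple $(A,g,Q)$ \emph{realizes} a word $\varepsilon\in\{-1,0,1\}^n$ at $\tau>0$ if there is $v\in\mathbb R^n$ such that, with $w=\tau g-Av$,
$$
\begin{array}{lll}
v_k=r_k, & w_k>0 & \text{if }\varepsilon^k=1,\\
l_k<v_k<r_k,\quad & w_k=0\quad & \text{if }\varepsilon^k=0,\\
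v_k=l_k, & w_k<0 & \text{if }\varepsilon^k=-1.
\end{array}
$$
\end{dfn}

\begin{lem}\label{lem:stable}
If all principal minors of $A$ are nonzero, then a realized word remains realized after any sufficiently small change of $A$, $Q$, and $\tau$.
\end{lem}

\begin{proof}
Let $I$ be the set of zeros of the word. The equalities in Definition \ref{def:real} prescribe $v_k$ for $k\notin I$, and give a linear system with the invertible matrix $A_{II}$ for the other coordinates. So $v$ and $w$ depend continuously on the data. The remaining conditions are strict inequalities.
\end{proof}

\begin{prop}\label{prop:tri}
For every $n\ge1$ there are a lower triangular matrix $A$ with unit diagonal, a vector $g$, and a set $W$ of $(3^n+1)/2$ words, each of which is realized by $(A,g,[0,1]^n)$ at some $\tau>0$. Exactly $2^{n-1}$ words from $W$ have no zeros.
\end{prop}

\begin{proof}
We define functions of $\tau\in[0,1]$ by
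$$
f_1=5\tau,\qquad v_k=\min\{1,\max\{0,f_k\}\},\qquad f_{k+1}=C_k(4v_k-f_k-2\tau),
$$
where the constants $C_k>0$ will be chosen below. By induction,
$$
f_k=g_k\tau-\sum_{j<k}A_{kj}v_j
$$
for some constants $g_k$ and $A_{kj}$. Put $A_{kk}=1$, and $A_{kj}=0$ for $j>k$. The vector $w=\tau g-Av$ has the coordinates $w_k=f_k-v_k$. Let $\varepsilon^k(\tau)$ be $1$, $0$, or $-1$ according as $f_k(\tau)>1$, $0<f_k(\tau)<1$, or $f_k(\tau)<0$. If none of $f_1(\tau),\dots,f_n(\tau)$ equals $0$ or $1$, then the word $\varepsilon(\tau)$ is realized at $\tau$.

We claim that the constants can be chosen so that, for every $k\ge1$, there is a partition $0=\tau_0<\dots<\tau_q=1$ with $q=(3^{k-1}+1)/2$ and the following properties.
\begin{itemize}
\item[(i)] The function $f_k$ is affine on each interval, $f_k(0)=0$, and $(-1)^{i-1}f_k(\tau_i)>4$ for $1\le i\le q$.
\item[(ii)] On each open interval the word $(\varepsilon^1,\dots,\varepsilon^{k-1})$ is defined and constant. Different intervals carry different words.
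\end{itemize}
For $k=1$ take the single interval $[0,1]$. Suppose that the claim holds for $k$. Refine the partition by the points of $(0,1)$ at which $f_k$ equals $0$ or $1$. By (i), the first interval splits into two parts, on which $\varepsilon^k$ equals $0$ and $1$. Every other interval splits into three parts, on which $\varepsilon^k$ takes all three values. This gives $3q-1=(3^k+1)/2$ intervals, and proves (ii) for $k+1$.

The function $F=4v_k-f_k-2\tau$ is affine on each new interval, and $F(0)=0$. At the consecutive positive points of the new partition, the values of $f_k$ and the signs of $F$ run periodically through the following columns:
$$
\begin{array}{c|cccccc}
f_k&1&>4&1&0&<-4&0\\ \hline
v_k&1&1&1&0&0&0\\ \hline
\sign F&+&-&+&-&+&-
\end{array}
$$
Here we used $0<\tau\le1$. The signs alternate, so (i) holds for $f_{k+1}=C_kF$ if $C_k$ is large. This proves the claim.

Let $W$ be the set of words given by (ii) for $k=n+1$. The words of length one are $(0)$ and $(1)$. At each later step, the word on the first interval begins with $0$, so every word without zeros has exactly two extensions without zeros. Hence $W$ contains $2^{n-1}$ words without zeros.
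\end{proof}

\begin{prop}\label{prop:sym}
There are a symmetric positive definite matrix $P$ and a vector $a$ such that $(P,a,[0,1]^n)$ realizes every word from $W$.
\end{prop}

\begin{proof}
For $\theta>0$, put $D=\diag(\theta,\theta^2,\dots,\theta^n)$, and let $P$ be the symmetric matrix with $P_{kj}=\theta^kA_{kj}$ for $j\le k$. As $\theta\to0$, the matrix $D^{-1}P$ tends to $A$, and $D^{-1/2}PD^{-1/2}$ tends to the identity matrix. So for small $\theta$ the matrix $P$ is positive definite, and $(D^{-1}P,g,[0,1]^n)$ realizes all words from $W$, by Lemma \ref{lem:stable}. Multiplying $w$ by $D$ does not change its signs. Thus we can take $a=Dg$.
\end{proof}

\subsection{Passing to normalized data}

\begin{thm}\label{thm:constr}
For every $p\ge2$ there is a lasso with normalized data whose solution has at least $(3^{p-1}+3)/2$ segments and meets at least $2^{p-2}$ open orthants. One of its coefficients is positive whenever $\beta(\lambda)\ne0$.
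\end{thm}

\begin{proof}
Let $n=p-1$, take $P$ and $a$ from Proposition \ref{prop:sym}, and put $R=P^{-1}$. For small $\eta>0$ define
$$
\gamma_k=\sqrt{1-\eta R_{kk}}\in(0,1),\qquad Q=\prod_{k=1}^n\Big[\frac{\gamma_k-1}2,\frac{\gamma_k+1}2\Big].
$$
The box $Q$ tends to $[0,1]^n$ as $\eta\to0$. By Lemma \ref{lem:stable}, we can fix $\eta$ so that $(P,a,Q)$ realizes each word from $W$ on an open interval of values of $\tau$.

Put $\hat z=2a/\eta$. For $\lambda>0$, let $z(\lambda)\in\mathbb R^n$ be the unique minimizer of
$$
\frac\eta2\langle R(z-\hat z),z-\hat z\rangle+\lambda\big(\|z\|_1+\langle\gamma,z\rangle\big).
$$
It is characterized by
\begin{equation}\label{eq:z}
\eta R(\hat z-z)=\lambda(s+\gamma),\qquad s\in[-1,1]^n,\qquad s_k=\sign z_k\ \text{ if }z_k\ne0 .
\end{equation}
The penalty is nonnegative, so comparison with $z=0$ shows that $z(\lambda)$ is bounded uniformly in $\lambda$. Since $0<\gamma_k<1$, the vector $z=0$ satisfies \eqref{eq:z} for all $\lambda$ greater than or equal to some $\lambda_*>0$.

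Suppose that $(P,a,Q)$ realizes $\varepsilon$ at $\tau$, with the vectors $v$ and $w$. Then
$$
\lambda=\frac1\tau,\qquad z=\frac{2\lambda}\eta\,w=\hat z-\frac{2\lambda}\eta Pv,\qquad s=2v-\gamma
$$
satisfy \eqref{eq:z}. Thus every word from $W$ equals $\sign z(\lambda)$ on an open interval of values of $\lambda$.

Now choose $\Lambda>\lambda_*+\sup_\lambda\|z(\lambda)\|_1$. We index the $p$ predictors by $0,1,\dots,n$, and define
$$
K=\begin{pmatrix}1&-\gamma^T\\-\gamma&\gamma\gamma^T+\eta R\end{pmatrix},\qquad
\hat\beta=\begin{pmatrix}\Lambda+\langle\gamma,\hat z\rangle\\ \hat z\end{pmatrix}.
$$
All diagonal entries of $K$ equal $1$. The Schur complement of its upper left entry is $\eta R$, so $K$ is positive definite. For $0<\lambda\le\Lambda$ put
$$
\beta=(\beta_0,z(\lambda)),\qquad\beta_0=\Lambda-\lambda+\langle\gamma,z(\lambda)\rangle .
$$
If $\lambda\le\lambda_*$, then $\beta_0>0$ by the choice of $\Lambda$. If $\lambda_*\le\lambda\le\Lambda$, then $\beta=(\Lambda-\lambda,0)$. Using \eqref{eq:z}, we get
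$$
K(\hat\beta-\beta)=\big(\lambda,\ -\lambda\gamma+\eta R(\hat z-z(\lambda))\big)=\lambda\,(1,s).
$$
By \eqref{eq:kkt}, $\beta$ is the lasso solution for $0<\lambda\le\Lambda$. It has $\beta_0>0$ for $\lambda<\Lambda$. It vanishes at $\lambda=\Lambda$, and hence the solution is zero for all larger $\lambda$. So the zero word and all the words $(1,\varepsilon)$, $\varepsilon\in W$, are labels. Proposition \ref{prop:tri} gives the required numbers.
\end{proof}

\begin{exm}
For $p=3$ we can take $C_1=2$, so that $f_1=5\tau$ and $f_2=8v_1-14\tau$. As $\lambda$ decreases, the labels are
$$
(0,0,0),\ (1,0,0),\ (1,0,1),\ (1,1,1),\ (1,1,0),\ (1,1,-1).
$$
There are six segments and two octants, as in the numerical example of \cite{DG}.
\end{exm}

We can now collect the results about the maximal dimension.

\begin{thm}\label{thm:M}
For all $p\ge2$,
$$
2^{p-2}\le M(p)\le\mu_p<\frac5{16}\,2^p .
$$
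In particular, $M(4)=4$, and $M(p)<h_{p,2}$ for all $p\ge4$. Among the solutions with normalized data in which some coefficient does not take both signs, the maximal number of open orthants is exactly $2^{p-2}$.
\end{thm}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:constr}. For the last statement, use Corollary \ref{cor:common} in place of Theorem \ref{thm:upper}.
\end{proof}

\section{The total number of segments}\label{sec:total}

With $\mu_k$ from \eqref{eq:mu}, define
$$
\tilde N(p)=2+\sum_{k=2}^p\binom pk\mu_k .
$$

\begin{thm}\label{thm:N}
For all $p\ge3$,
$$
\frac{3^{p-1}+3}2\le N(p)\le\tilde N(p)<\frac5{16}\,3^p .
$$
Among the solutions with normalized data in which some fixed coefficient is nonzero whenever $\beta(\lambda)\ne0$, the maximal number of segments is exactly $(3^{p-1}+3)/2$.
\end{thm}

\begin{proof}
Both lower bounds follow from Theorem \ref{thm:constr}. For the upper bounds we sort the labels by their support $S$. By Proposition \ref{prop:axis}, at most two labels have $|S|\le1$. For $|S|=k\ge2$, Lemma \ref{lem:induced}(a) embeds the labels with support $S$ into $\mathcal F_S$. By Theorem \ref{thm:upper} there are at most $\mu_k$ of them. Therefore, for $p\ge3$,
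$$
N(p)\le\tilde N(p)<2+\frac5{16}(3^p-1-2p)<\frac5{16}\,3^p .
$$

Suppose now that $\beta_j(\lambda)\ne0$ on the whole interval $0<\lambda<\|b\|_\infty$. By continuity, $\beta_j$ has a constant sign there. So all nonzero labels have $j$ in their support, and they match at $j$. By Corollary \ref{cor:common}, applied to the induced problems, a support of size $k+1\ge2$ carries at most $2^{k-1}$ labels. The number of segments is then at most
$$
2+\sum_{k=1}^{p-1}\binom{p-1}k2^{k-1}=\frac{3^{p-1}+3}2 .
$$
\end{proof}

The ratio $\tilde N(p)/\hat N(p)$ tends to $5/8$. The improvement is strict in every dimension covered by question (Q3) of \cite{DG}.

\begin{prop}
For all $p\ge5$, $\tilde N(p)<\hat N(p)$.
\end{prop}

\begin{proof}
Write $\tilde N(p)=2+E+O$, where $E$ and $O$ collect the terms with even and with odd $k$. The number $\mu_k-(\frac5{16}2^k-1)$ equals $\frac34$ for $k=2$, equals $\frac12$ for $k=3$, and vanishes for $k\ge4$. Hence
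$$
E-O=\frac5{16}\big((-1)^p-1+2p\big)-(p-1)+\frac34\binom p2-\frac12\binom p3 .
$$
This equals $1$ for $p=5$ and $0$ for $p=6$. It is negative for $p\ge7$, since then $\frac58p<p-1$ and $\frac34\binom p2<\frac12\binom p3$. So $\tilde N(p)\le3+2O$. Since $\mu_k\le h_{k,2}$ for all $k$, and $\mu_5<h_{5,2}$, formula \eqref{eq:Nhat} gives $3+2O<\hat N(p)$.
\end{proof}

The first values of the bounds are listed below.
$$
\begin{array}{c|ccc|ccc}
p&2^{p-2}&\mu_p&h_{p,2}&(3^{p-1}+3)/2&\tilde N(p)&\hat N(p)\\ \hline
5&8&9&10&42&61&63\\
6&16&19&22&123&190&203\\
7&32&39&44&366&594&651\\
8&64&79&93&1095&1849&2051
\end{array}
$$

Two questions are left open by our results.
\begin{itemize}
\item[(Q1)] Is $M(p)=2^{p-2}$ for all $p$? This holds for $p\le4$. By Theorem \ref{thm:M}, in a counterexample every coefficient would take both signs.
\item[(Q2)] Is $N(p)=(3^{p-1}+3)/2$ for all $p$? By Theorem \ref{thm:N}, in a counterexample the first selected predictor would later be dropped.
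\end{itemize}

\end{document}
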